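# The complexity of maximal dynamic flow when the source is a refining node

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure network with transit times, a maximal dynamic flow is obtained by repeating one static flow. The same problem is considered here when the source is a refining node: at every step, the flow released is divided over p arcs in given fractions. Time is discrete, flow cannot wait at nodes, and numbers are written in binary. For each fixed vector of p ≥ 2 positive rational fractions, the problem of deciding whether the maximal value reaches a given number is classified. It is PSPACE-complete for (½, ½) and EXPTIME-complete for every other vector, even in acyclic networks. For (½, ½), the maximal value in any one network is eventually a linear plus a periodic function of the time horizon. For a certain larger number of equal fractions there is a single network, with unit capacities and unit transit times, for which the problem is EXPTIME-complete.

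## 1. Introduction.

A refinery produces its components in fixed proportions, and they have to be carried off as they are produced. Koene [1] studies the simplest network with this feature. The source is a *refining node*, which divides its flow over p arcs in fractions α = (α₁, …, α_p), and all intermediate nodes merely conserve flow. He shows that this maximal flow problem stays close to the pure one. It has an augmenting path criterion and a cut formula, and it reduces to at most ½p(p−1)+1 pure problems. Gallo, Grigoriadis and Tarjan [2] later solved such sharing problems within the time bound of one preflow computation.

The pure problem has a second classical version, in which arcs take time to traverse and all flow must arrive by a horizon T. Ford and Fulkerson [3] solve it by one static minimal cost flow computation, however large T is. Does this result also survive a refining source? The question does not seem to have been studied.

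It will be answered for every fixed vector α of positive rational fractions, in discrete time and without waiting at nodes. If numbers are written in binary, deciding whether the maximal value reaches a given number has the following complexity.

| fractions | complexity |
|---|---|
| α = (1) | polynomial [3] |
| α = (½, ½) | PSPACE-complete |
| any other α | EXPTIME-complete |

In the last case no polynomial algorithm exists, by the time hierarchy theorem. Chapter 3 explains why equal halves are exceptional, and Chapter 4 proves the classification. In Chapter 5 one network is constructed, with many equal fractions and with all capacities and transit times equal to 1, for which the problem is already EXPTIME-complete.

Dynamic flow problems are known to become NP-hard when costs [4], several commodities [5], gains [6] or time-dependent capacities [7] are added. Kamiyama [8] proves hardness with costs in a fixed graph. None of these features is present here. The closest result on long horizons is the EXPTIME-completeness of finite-horizon Markov decision problems, due to Balaji et al. [9]. Static networks with arbitrarily many processing nodes can express any linear program [10]. The main work below is to make one refining node, in a network that never changes, play different roles at different steps.

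## 2. Problem statement, definitions, assumptions.

A directed graph G(N,A) is given, with parallel arcs and loops allowed. Arc e has a rational capacity c_e ≥ 0 and an integer transit time τ_e ≥ 0. No arc enters the source s or leaves the sink t. The arcs leaving s are e₁, …, e_p. The flow entering arc e at step θ ∈ ℤ is x_e(θ), and f(θ) is the flow *released* at that step. The problem is:

(1) maximize Σ_θ f(θ), subject to

(2) Σ_{e into i} x_e(θ−τ_e) = Σ_{e out of i} x_e(θ) for i ≠ s,t,

(3) 0 ≤ x_e(θ) ≤ c_e,

(4) x_e(θ) = 0 unless 0 ≤ θ ≤ T−τ_e,

(5) x_{e_j}(θ) = α_j f(θ) for j = 1, …, p.

The maximal value is denoted by F(T). *Problem P(α)* is to decide whether F(T) ≥ K, given the network, T and K in binary. Three conventions apply.

1. The α_j are positive rationals with sum 1. Flows need not be integral.
2. By (2), flow cannot wait at a node. A tank of size c can be modelled as a loop with capacity c and transit time 1.
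3. An arc whose capacity is not mentioned has one too large to matter. Multiplying all capacities and K by a common denominator makes them integers.

The program (1)–(5) has exponential size, so P(α) is in EXPTIME.

Let f\* be the maximal static value, as in [1]. Averaging a dynamic flow over time gives a static flow. Conversely, the chains of a static flow can be repeated for as long as all of them arrive in time. Hence

(6) f\*·(T + 1 − Σ_e τ_e) ≤ F(T) ≤ f\*·(T+1).

So the difficulty lies entirely in the bounded term F(T) − f\*T.

## 3. Equal halves.

Two published results are needed.

- The existence of a perfect matching in an n-node bipartite graph is decided by uniform circuits of size n^{O(log n)} and depth O(log² n) [11]. It is therefore decidable in space polynomial in log n.
- In a strongly connected weighted digraph, let w_k(u,v) be the least weight of a walk with k arcs from u to v. There are an integer λ ≥ 1 and a number a such that w_{k+λ}(u,v) = w_k(u,v) + aλ for all u, v and all large k. This is the cyclicity theorem [12, Chapter 3].

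The proof uses the doubling device known from systems with two variables per inequality, cf. [13].

**Theorem 1:** Let α = (½, ½).

(a) P(α) is in PSPACE.

(b) For every network there is an integer λ ≥ 1 such that F(T+λ) = F(T) + λf\* for all sufficiently large T.

**Proof:** After subdividing the source arcs, it may be assumed that they have transit time 0 and lead to two new nodes 1 and 2. By (5), both may be given the smaller of their capacities, c.

Form the time-expanded network without the source. It has nodes (i,θ) for i ≠ s,t and 0 ≤ θ ≤ T, and one sink t. Add a primed copy with all arcs reversed. For every θ, join the copies by arcs (1,θ)′ → (2,θ) and (2,θ)′ → (1,θ) of capacity c.

The pure maximal flow value from t′ to t equals F(T). Indeed, a solution of (2)–(5) can be placed in both copies, with ½f(θ) on each joining arc. Conversely, let a pure flow carry y(θ) and y′(θ) on the two joining arcs. Reverse the flow in the primed copy and average it with the flow in the other copy. The result feeds ½(y(θ)+y′(θ)) into both (1,θ) and (2,θ). So it solves (2)–(5) and has the same value.

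(a) Make the capacities and K integral. Replace each arc of the doubled network by parallel unit arcs, and add K new unit arcs from t to t′. Form a bipartite graph on two copies of the arc set. Join e on the left to e′ on the right if e ends where e′ begins, and also join each old arc to itself. A perfect matching exists exactly when some 0–1 circulation uses all new arcs, that is, when F(T) ≥ K. The graph has exponential size, and adjacency in it is decidable in polynomial time. By [11], polynomial space suffices.

(b) Let τ ≥ 1 bound the transit times. A cut of the doubled network is a sequence ξ₀, …, ξ_T of 0–1 vectors, where ξ_θ records the sides of the nodes at step θ. Charge each cut arc to the step at which the corresponding arc of G is left. For θ ≥ τ the charge is a fixed function of ξ_{θ−τ}, …, ξ_θ. The earlier charges depend only on ξ₀, …, ξ_{τ−1}.

Thus F(T) is the least weight of a walk with T−τ+1 arcs, including a weight for its starting node, in the de Bruijn graph of τ-tuples of such vectors. That graph is strongly connected, so the cyclicity theorem applies. By (6), a = f\*. □

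## 4. Classification of the fractions.

**Theorem 2:** Fix a vector α of p ≥ 2 positive rational fractions. Problem P(α) is PSPACE-complete if α = (½, ½), and EXPTIME-complete otherwise. Hardness holds for acyclic networks.

Only hardness remains to be shown. If p ≥ 3, lead a source arc with the smallest fraction to one node and all other source arcs to a second node. This produces two unequal fractions. It therefore suffices to consider p = 2 and α₁ ≤ α₂.

Let M = 2^ℓ. A *cube* is a subset of {0, …, M−1} obtained by prescribing some of the ℓ binary digits. A *timetable* is a nonnegative function on ℤ that vanishes outside {0, …, M−1}. It is specified by a partition of that set into cubes and a rational value for each cube. Every interval in that set is a disjoint union of at most 2ℓ cubes.

A *column system* has finitely many rows r, each with a timetable b_r, and columns k = 0, …, κ−1. Column k has two entries j = 1,2. Entry j lies in a row r_{kj}, has weight α_j, and has an integer shift d_{kj} with |d_{kj}| ≤ M. The system asks for numbers z_k(θ) ≥ 0, θ ∈ ℤ, such that

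(7) Σ_{(k,j): r_{kj}=r} α_j z_k(θ−d_{kj}) = b_r(θ) for all r and θ.

**Lemma 1:** Solvability of a column system reduces in polynomial time to P(α) on an acyclic network.

The idea is that a large release at step 0 is spread out so as to occupy exactly the capacity that the timetables leave unused. The second half of the horizon is then divided among the columns.

**Construction.** Let B > 0 bound all timetable values. Put

u = B/α₁, b̄ = Σ_r Σ_θ b_r(θ), R = (3κ+1)M, D = R+3κM, T = 2R−1 = D+M−1.

Put ρ_k = R+(3k+1)M. The *window* of column k is [ρ_k−M, ρ_k+2M). These windows partition [R,D).

Define m_r(θ) = B − b_r(θ−D) for R ≤ θ ≤ T, and let V = Σ_r Σ_θ m_r(θ). For each r, the interval [R,T] is partitioned into translated cubes on which m_r is constant. These are the cubes of b_r shifted by D, together with 3κ intervals of length M. Each such *piece* has the form

{a + Σ_{i∈I} 2^i : I ⊆ J}, with a ≥ R.

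The network has the following arcs.

1. For j = 1,2, there is a source arc (s,j) with time 0 and capacity α_j(u+V/α₁), an arc (j,j′) with time 0 and capacity α_j u, and a *bypass* (j′,t) with time R.
2. There is an arc (2,t) with time T.
3. Every row r is a node, with an arc (r,t) of time 0 and capacity B.
4. Every entry (k,j) gives an arc (j′, r_{kj}) with time D−ρ_k+d_{kj}, which is positive.
5. Every piece of row r, with value w of m_r, gives a *spreader* from node 1 to node r. Its first arc has time a and capacity w·2^{|J|}. Then follows, for each i ∈ J in turn, a pair of parallel arcs with times 0 and 2^i. Each arc of a pair has half the capacity of an arc in the preceding stage.

Finally, take K = V/α₁ + Ru + b̄.

**Proof of Lemma 1:** It is shown that F(T) ≥ K if and only if (7) is solvable.

"If". Release u at each of the steps 0, …, R−1, and send it through the bypasses. At step 0 release V/α₁ more. Its second component takes the arc (2,t). Its first component, of size V, fills the spreaders and delivers m_r(θ) to node r at step θ.

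Release z_k(θ) at step ρ_k+θ, along the two arcs of column k. By (7), z_k(θ) ≤ u, and z_k(θ) vanishes unless this step is in the window of k. These releases deliver b_r(θ) to node r at step D+θ, so all capacities are respected. Summing (7) shows that they total b̄. The value of the flow is K.

"Only if". Take a flow of value at least K and decompose it into chains of the time-expanded network. Call flow *late* if it is released at step R or afterwards. Write f(0) = u + (V−δ)/α₁, where δ ≥ 0 by the source capacities. The arc (2,t) can be used only at step 0, so f(θ) ≤ u for θ ≥ 1.

At least V−δ of the flow released at step 0 enters the spreaders. Late flow has no time for a bypass or a spreader. Both kinds of flow must therefore pass the arcs (r,t) during [R,T], where the total capacity is V+b̄. So the late flow is at most b̄+δ, and the whole value is at most K − δ/α₁ + δ. Since α₁ < 1, it follows that δ = 0 and that the late flow equals b̄.

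Now the first arc of every spreader is saturated at step 0. At each pair of arcs, the capacities force this flow to split equally. The parts never meet again, because the subset sums of the numbers 2^i are distinct. So this flow delivers exactly m_r(θ) to r at step θ. The late flow arriving at r at step D+θ is then at most b_r(θ). As its total is b̄, equality holds throughout.

In particular, late flow uses an arc of column k only if it is released in the window of k. The windows are disjoint, so both components of a late release use the same column. Put z_k(θ) = f(ρ_k+θ) for −M ≤ θ < 2M, and z_k(θ) = 0 otherwise. This solves (7). □

Column systems are next put in a more convenient form. An *overflow system* has rows r and links e between rows. Link e has a timetable c_e, an integer shift d_e with |d_e| ≤ M, and a gain γ_e equal to 1 or to (α₂/α₁)². The system asks for y_e(θ) with 0 ≤ y_e(θ) ≤ c_e(θ) and

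(8) Σ_{e into r} γ_e y_e(θ−d_e) − Σ_{e out of r} y_e(θ) ≤ h_r(θ) for all r and θ.

Thus row r can absorb h_r(θ) and must pass on the remainder. A negative value of h_r acts as a supply. It is required that b_r := h_r + Σ_{e out of r} c_e be given as a timetable.

**Lemma 2:** An overflow system reduces in polynomial time to a column system.

**Proof:** For a link e from r to r′, introduce an auxiliary row with timetable (α₂/α₁)c_e, and two columns. The first has its α₁-entry in r and its α₂-entry in the auxiliary row. The second has one entry in the auxiliary row and the other, with shift d_e, in r′. All other shifts are 0.

Write the contribution of the first column to r as c_e−y_e. The second column must then contribute (α₂/α₁)y_e to the auxiliary row, and nonnegativity of the two columns means 0 ≤ y_e ≤ c_e. The contribution of the second column to r′ is y_e if its α₁-entry is placed there. It is (α₂/α₁)²y_e if its α₂-entry is placed there. So either gain can be obtained.

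Give each original row r the timetable b_r, and a slack column with both entries in r and no shifts. Then (7) is equivalent to (8). □

**Proof of Theorem 2:** By the two lemmas, it suffices to encode computations as overflow systems. Values of h_r that are not mentioned are 0. There are two cases.

*Case 1: α₁ = α₂.* Take a deterministic machine that always halts and works on ℓ binary tape cells, with ℓ polynomial in the input length. Acceptance by a suitable machine of this kind is PSPACE-complete.

Introduce a row for every pair of a state and a head position i, and let the binary digits of θ be the tape contents. A nonhalting row has one link for each value of the scanned bit. The link has gain 1, and has capacity 1 on the cube where digit i has that value and 0 elsewhere. It leads to the row of the next state and position, with shift 0 or ±2^i according to the bit written.

Put h = −1 at the initial configuration and h = 1 at all accepting configurations. By (8), one unit is forced along the computation. It can be absorbed if and only if the machine accepts.

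*Case 2: α₁ < α₂.* Now gains are available to copy a signal. They take the place of the exponentially growing capacities in the circuit simulation of [14].

Take a one-tape machine that decides an EXPTIME-complete language. Its computation fits in a table with W lines of W cells, with the cells near both margins blank. Here W is a power of 2 with polynomially many digits. Cell symbols come from a fixed alphabet Γ and record the head and state. A rejecting head is written ⊥.

Read the table line by line as S(0), …, S(W²−1). There is a fixed function Φ such that

S(θ) = Φ(S(θ−W−1), S(θ−W), S(θ−W+1)) for W < θ < W².

The symbols S(0), …, S(W) are known from the input. None of them is ⊥, and all but polynomially many are blank.

Put M = 2W² and Δ = 3|Γ|². Choose a fixed integer ν ≥ 1 such that η := Δ(α₁/α₂)^{2ν} ≤ 1. Introduce a row for each symbol and for each triple of symbols. The capacities below apply for 0 ≤ θ < W² and are 0 elsewhere.

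- A symbol other than ⊥ has one link for each occurrence of it in a triple, leading to that triple. These Δ links have capacity 1 and gain 1. The shift is W+1, W or W−1 for the first, second or third position.
- Each triple is joined to its image under Φ by a series of ν links through new rows. These links have capacity Δ, gain (α₂/α₁)² and shift 0.
- A triple has h = 3−η on [0,W²) and h = 3 on [W²,M).
- For 0 ≤ θ ≤ W, the row S(θ) has h = −Δ at θ.

All these functions are constant on polynomially many intervals, and all b_r are nonnegative.

In any solution, row S(θ) must pass on Δ at θ, for every θ < W². For θ ≤ W this is prescribed. For larger θ, induction shows that the three predecessor symbols saturate all their links. Their triple receives 3 and must pass on at least η, which the series amplifies to at least Δ. Since ⊥ has no outgoing links, there is no solution if the machine rejects.

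If the machine accepts, use exactly these forced flows. Every other triple with θ < W² receives at most 2 ≤ 3−η, so (8) holds. □

## 5. A fixed network.

The reduction above places its input in the capacities and transit times. It will now be shown that, with more source arcs, the horizon alone can carry the input.

A *stack machine* has a finite control and finitely many stacks of bits. In one step it reads its state and the top of each stack, which may be empty. It then changes state, and pushes onto, pops or keeps each stack. It is deterministic, starts with empty stacks and runs forever. Some states are *marked*.

**Theorem 3:** From any stack machine one can construct a network with unit capacities, unit transit times and equal fractions 1/p, where p depends on the machine, and numbers L, a, b with the following property. For all T ≥ 4L+2,

F(T) ≤ aT + b.

Equality holds if and only if T = (n+3)L+2 for an integer n such that the machine is in a marked state after n steps.

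First the computation is expressed by linear inequalities. The stack encoding is that of Siegelmann and Sontag [15]. Complementary slackness is used to remove the nonlinear operations.

**Lemma 3:** From a stack machine one can construct rational polytopes Z_in, Z_out ⊆ [0,1]^d and Z ⊆ [0,1]^{2d} with the following property. For n ≥ 1, the machine is in a marked state after n steps if and only if there are z¹, …, zⁿ with

(9) z¹ ∈ Z_in, (z^k, z^{k+1}) ∈ Z for 1 ≤ k < n, zⁿ ∈ Z_out.

**Proof:** Encode a stack w₁w₂…, top first, as σ = Σ_i (2w_i+1)4^{−i}. Write x⁺ = max(0,x). Then 4σ−(4σ−1)⁺ indicates a nonempty stack, and (4σ−2)⁺−(4σ−3)⁺ indicates top symbol 1. Encode the state by indicators, with that of the initial state expressed as 1 minus the others. The initial configuration is then the zero vector.

Each case of the transition table is a conjunction of some number k of indicators. Its own indicator is χ = (their sum − k + 1)⁺. In that case the new value of a stack is φ(σ), where φ(σ) is one of

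σ, (σ+1)/4, (σ+3)/4, 4σ−1, 4σ−3.

Since φ(σ) ≤ 3 always, the new stack is the sum over all cases of (φ(σ)−3(1−χ))⁺. The new state indicators, and the indicator of a marked state, are sums of the χ.

So the computation is a sequence u₁, u₂, … in [0,3], with one block of q terms per step, satisfying

u_m = (ℓ_m)⁺, where ℓ_m = β_m + Σ_{j≥1} a_{m,j} u_{m−j} and u_m = 0 for m ≤ 0.

The coefficients are rational, have period q in m, and refer only to the current and the preceding block. The term u_{nq} indicates a marked state after n steps.

Choose a rational ε > 0 so small that, for all m,

Σ_j ε^j |a_{m+j,j}| ≤ ¼ and ε(3+2|β_m|) ≤ 1−ε.

Now treat u_m, y_m, v_m for 1 ≤ m ≤ nq as unknowns, taken to be 0 outside this range. Put r_m = 1 + Σ_j ε^j a_{m+j,j} y_{m+j} and require

(10)
- 0 ≤ u_m ≤ 3 and u_m ≥ ℓ_m,
- 0 ≤ y_m ≤ 2 and y_m ≤ r_m,
- |v_m| ≤ 1 and v_m = v_{m−1}/ε + u_m − β_m y_m,
- v_{nq} = 0.

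Note that ½ ≤ r_m ≤ 3/2. In the following sum all products of unknowns cancel:

Σ_m ε^m [ y_m(u_m−ℓ_m) + u_m(r_m−y_m) ] = Σ_m ε^m (u_m−β_m y_m) = ε^{nq} v_{nq}.

In a solution of (10), every product on the left is nonnegative, and hence zero. Since r_m > 0, either y_m > 0 or y_m < r_m. So u_m = ℓ_m or u_m = 0, which gives u_m = (ℓ_m)⁺. Thus u is the true computation.

Conversely, take the true computation. For m = nq down to 1, put y_m = r_m if u_m > 0, and y_m = 0 otherwise. Define v by its recurrence. The identity gives v_{nq} = 0. Therefore v_m = −Σ_{k>m} ε^{k−m}(u_k−β_k y_k), and |v_m| ≤ 1 by the choice of ε. So (10) holds.

Add the condition u_{nq} = 1. Let z^k consist of the unknowns of block k, rescaled to [0,1]. Each condition involves at most two consecutive blocks. The conditions repeat from block to block, except at the two ends. This is the form (9). □

**Construction.** General integer capacities and times are used first. All source arcs will have the same fraction, so each carries the same amount g(θ) = f(θ)/p. Put

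L = 2d+5, μ = L−1, P = μ(d+1), H = T−3L,

and assume H ≥ L. Note that μ(P+d+1) = PL. Every source arc has capacity P. A step with g(θ) = P is called a *pulse*.

For H = nL and a solution of (9), the *intended release* consists of n periods of length L, followed by a last pulse at step nL. Period k begins at step (k−1)L and is filled as follows.

| slot | value of g |
|---|---|
| 0 | P |
| 1 | 1/μ if k = 1, otherwise 0 |
| 2i and 2i+1, for 1 ≤ i ≤ d | z_i^k and 1−z_i^k |
| L−3, L−2, L−1 | 0, 1, 0 |

Complements are present, so every inequality of the three polytopes can be written in terms of these slots as Σ_i a_i g(θ+i) ≤ c. Here θ is the start of a period, c is an integer, and the a_i are nonnegative integers with 0 ≤ i < 2L.

A *rule* is such an inequality together with a nonempty set Q ⊆ {−L, 0, L, 2L}. With W = 2Σ_i a_i + |c|, it is imposed in the form

(11) Σ_i a_i g(θ+i) + W Σ_{i∈Q} g(θ+i) ≤ c + WP|Q|.

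If all steps in θ+Q are pulses, (11) is the original inequality. If g ≤ 1 at one of these steps, (11) holds automatically, because g ≤ P everywhere and W(P−1) ≥ PΣ_i a_i + |c|. The rules are:

(i) With Q = {0}: g(θ+2i)+g(θ+2i+1) ≤ 1 for 1 ≤ i ≤ d, μg(θ+1) ≤ 1, g(θ+L−2) ≤ 1, and g(θ+L−3)+g(θ+L−1) ≤ 0.

(ii) With Q = {−L,0}: g(θ+1) ≤ 0.

(iii) With Q = {0,L,2L}: the inequalities of Z.

(iv) With Q = {0}: for each inequality Σ a_i g(θ+i) ≤ c of Z_in, the inequality Σ a_i g(θ+i) + Cμg(θ+1) ≤ c+C, where C = Σ a_i + |c|.

(v) With Q = {0,L}, and only for θ ≥ H−L: the inequalities of Z_out.

Each rule gets a node. For every i, this node receives as many source arcs of time 2L−i as the coefficient of g(θ+i) in (11). Its inflow at step θ+2L is then the left side of (11). It has an arc to t with time 0 and capacity equal to the right side of (11).

A node of type (v) has a second arc to t, with time 2L+1 and ample capacity. This arc is available exactly when θ < H−L. Rule (ii) uses source arcs of time 3L, so g vanishes after step H.

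One more node, the *tank*, will force the pulses. It receives one source arc of time 0, μ−2 source arcs of time 1, and one source arc of time 3. It has a loop with time 1 and capacity PL. It has two outlets to t. The first has capacity P−1 and time 3L−μ+1, and can be used up to step H+μ−1. The second has capacity 1 and time 3L−μ, and can be used up to step H+μ.

**Proof of Theorem 3:** Everything that enters the tank must leave by its outlets, so

(12) μ Σ_θ g(θ) ≤ P(H+μ) + 1.

Since the flow value is pΣ_θ g(θ), this is the linear bound of the theorem. The total inflow of the tank up to and including step θ is

Y(θ) = μ Σ_{θ′<θ} g(θ′) + g(θ) − g(θ−1) − g(θ−2).

"Only if". Equality in (12) means that both outlets are saturated whenever they can be used. Hence

(13) Y(θ) ≥ P(θ+1) for 0 ≤ θ ≤ H+μ−1.

For θ = 0 this forces a pulse. Suppose that 0, L, …, (k−1)L are pulses and that kL ≤ H. In Y(kL)−g(kL), every earlier release has a positive coefficient, and the two slots of each pair have the same coefficient. Rules (i) and (ii) therefore give

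Y(kL) − g(kL) ≤ μ( k(P+d+1) + 1/μ ) − 1 = kPL.

By (13), step kL is a pulse as well, and all the bounds just used are attained. Thus every pair in the first k periods sums to 1, and g(1) = 1/μ.

Write H = nL+j with 0 ≤ j < L. The induction gives μΣ_{θ≤nL} g(θ) = P(nL+μ)+1. For equality in (12), the last j steps must carry jP/μ = j(d+1). By rule (i) they carry at most j, so j = 0.

Rules (iii)–(v) now show that the numbers z_i^k = g((k−1)L+2i) satisfy (9). By Lemma 3, the machine is in a marked state after n steps.

"If". Let H = nL, take a solution of (9), and use the intended release. Every step that is not a pulse has g ≤ 1. So a rule needs checking only when θ+Q consists of pulses, and there it holds by (9) and the table. The release gives equality in (12). It remains to check that the tank can keep its outlets saturated.

One has Y(kL) = P(kL+1) for 0 ≤ k ≤ n. During the next j steps, the pulse at kL alone adds (μ−2)P if j = 1 or 2, and (μ−1)P if j ≥ 3. Since μ ≥ 6, this proves (13) at the steps kL+j with j ≤ μ−1.

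The remaining steps have the form kL−1 with 1 ≤ k ≤ n. Slots L−3 and L−1 are empty, so the inflow at step kL is exactly P. Hence Y(kL−1) = PkL, and (13) holds there too.

The tank is empty after each step kL. It receives PL during the following L steps if k < n, and (μ−1)P+1 if k = n. So the loop is large enough. The last unit leaves at step H+μ.

Finally, add 1 to the time of every arc except the loop. Every route from s to t contains exactly two such arcs, so this only replaces T by T+2. Subdivide the arcs into arcs of time 1, and replace an arc of capacity c by c parallel unit arcs. Every source arc is thereby replaced by P arcs, which are again given equal fractions. The maximal value is unchanged. □

**Corollary:** Consider networks with unit capacities, unit transit times and equal fractions.

(a) There is one such network for which deciding F(T) ≥ K, given only T and K in binary, is EXPTIME-complete.

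(b) Given such a network and rationals a, b, T₀, it is undecidable whether F(T) ≥ aT+b for some T ≥ T₀.

**Proof:** (a) By padding, there is an EXPTIME-complete set Λ of positive integers, written in binary, for which a stack machine decides "i ∈ Λ" in O(i) steps. Let a machine work in rounds. In round i it increases a binary counter to i, decides whether i ∈ Λ, and clears its work stacks.

Two further stacks serve as a timer. In round i, a pile of i−1 symbols is moved from one of them to the other and one symbol is added, at a rate of one symbol per c steps. For a large constant c, the work is finished when the timer ends the round, after exactly ci steps. Mark the states that end a round with a positive answer.

Then i ∈ Λ if and only if the machine is in a marked state after ci(i+1)/2 steps. Apply Theorem 3 to this one machine.

(b) Simulate a Turing machine by a stack machine that enters a marked state when the simulation halts, and apply Theorem 3. □

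For the network in (a), F(T) − f\*T is not eventually periodic, since otherwise F could be computed in polynomial time. So Theorem 1(b) does not extend to arbitrary numbers of equal fractions.

## 6. Example.

Let α = (½, ½). Both source arcs lead to a node v, with transit times 0 and 1. An arc of time 0 leads from v to t. All capacities are 1.

The static value is f\* = 1, and repeating the static flow at the steps 0, …, T−1 gives the value T. The dynamic constraints are f(θ−1)+f(θ) ≤ 2, with f = 0 outside these steps. Hence

F(T) = T for even T, and F(T) = T+1 for odd T.

For odd T, the only optimal release is 2, 0, 2, …, 0, 2. So three nodes suffice for steady operation to be suboptimal, and for the periodic term of Theorem 1 to appear.

**Remarks**

1. In a pure network, waiting at nodes is of no use [3]. With a refining source, unlimited waiting at all nodes removes the hardness. Make the source capacities proportional to α, as in [1]. Let o(S) be the pure maximal dynamic flow value when only the source arcs in S are used. By Klinz's criterion (see [16]), the amounts α_jF can be sent independently if and only if F·Σ_{j∈S} α_j ≤ o(S) for all S. With unlimited waiting, they can all be released at full rate from step 0 until exhausted, which satisfies (5). The maximal value is then the minimum of o(S)/Σ_{j∈S} α_j over nonempty S. This is the dynamic counterpart of Koene's cut formula.

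2. The hardness results concern exact values. Nothing is claimed about approximation. The least number of equal fractions for which part (a) of the Corollary holds is left open. By [3] and Theorem 1(b), it is at least 3.
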